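# How Many Particles Does a Diffusion Prior Need? Bose–Einstein Condensation in Particle Training of Latent Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle training of a latent diffusion model maximizes the likelihood only in a double limit: the gap in the diffusion's variational bound must close, and the number of particles must grow. We show that these requirements conflict. With $n$ particles in $d$ latent dimensions, smallest noise variance $\beta$, and a denoiser fitted exactly to the particles, the stationary log-likelihood error is of order $\sqrt\beta+(1+n\beta^{d/2})^{-1}$ for nondegenerate data. No log-concavity is assumed. The best attainable rate is therefore $n^{-1/(d+1)}$. When $n\beta^{d/2}$ is of order one, we identify the limiting particle distribution and show that it undergoes Bose–Einstein condensation if $d\ge2$. The proofs rest on a pointwise comparison with the ideal Bose gas, derived from the van der Waerden inequality for permanents.

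## 1 INTRODUCTION

Latent diffusion models (Rombach et al., 2022) use a diffusion model (Ho et al., 2020) as the prior of a latent variable model. Wang, Kuntz and Akyildiz (2026) train them without an encoder. Their algorithm, Interacting Particle Latent Diffusion (IPLD), attaches $N$ particles to each of $M$ data points. It fits the diffusion model to the particles, and moves the particles by Langevin steps in which the diffusion loss replaces the negative log-prior.

Two approximations separate IPLD from maximum likelihood. The diffusion loss only bounds the negative log-prior, so IPLD targets a *tilted* likelihood. Its authors expect the tilt to be small when the diffusion model is expressive. The particles also only approximate the posteriors. For strongly log-concave parametric models, they bound the resulting parameter error by $O(N^{-1/2})$.

An expressive diffusion model, however, can resolve individual particles, and the particles then respond to a prior that has memorized them. We ask: **how many particles are needed when the diffusion model is expressive enough to remove the tilt?**

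**Contributions.** Let $n=MN$ and $\lambda=n\beta^{d/2}$. We study the stationary law of the particles when the denoiser is always optimal for the current cloud.

- **(C1)** We bound the unnormalized stationary density pointwise by that of an ideal Bose gas (Theorem 3.1).
- **(C2)** We prove matching upper and lower bounds on the log-likelihood error (Theorem 3.3). The error vanishes if and only if $\beta\to0$ and $\lambda\to\infty$. If $\lambda\to0$, the prior has no effect on the particles (Proposition 3.2).
- **(C3)** For $\lambda$ of order one, we compute the limiting particle distribution and prove a condensation transition (Theorem 3.4).
- **(C4)** We show that slowly training the decoder's input scale drives $\lambda$ to zero, for every particle number (Proposition 3.6).

**Paper structure.** Section 2 defines the particle system and Section 3 states the results. Section 4 discusses earlier work, Section 5 gives an example, and Section 6 describes limitations. Complete proofs are in the appendices.

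**Notation.** We write $\varphi_t$ for the density of $\mathcal N(0,tI_d)$, $H$ for differential entropy, $\pi(f)=\int f\,d\pi$, and $\langle a_m\rangle=M^{-1}\sum_m a_m$. The permanent is $\operatorname{per}$, and $\operatorname{Li}_s(\zeta)=\sum_{j\ge1}\zeta^j/j^s$. Particle $i$ belongs to data point $m(i)$, and we abbreviate the subscript $m(i)$ to $i$. The empirical measure of the particles of data point $m$ is $\hat q^m$, and $\hat q=\langle\hat q^m\rangle$. Throughout, $0<\beta\le1$.

## 2 PRELIMINARIES

The decoder assigns to $x^m$ the likelihood $p_m(z)=\mathcal N(x^m;g(z),\sigma^2I)$, where $z\in\mathbb R^d$. It is fixed until Section 3.4.

**A1 (Model regularity).** The map $g$ is $C^2$ with bounded first and second derivatives, $\liminf_{|z|\to\infty}|g(z)|/|z|>0$, and $|x^m|\le R$ for all $m$.

We assume A1 throughout. Unless stated otherwise, constants $c,C>0$ depend only on $(g,\sigma,R)$, and hence may depend on $d$.

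### 2.1 The likelihood

A prior $\pi$ has log-likelihood $\ell(\pi)=\langle\log\pi(p_m)\rangle$. Its maximum $\ell_\star$ over all probability measures is attained at some $\pi_\star$. Define
$$L_m=p_m/\pi_\star(p_m),\qquad D=\langle L_m\rangle .$$
These functions do not depend on the choice of maximizer, and $D\le1$ with equality $\pi_\star$-almost everywhere (Lindsay, 1983). Some results also use a second-order condition.

**A2 (Nondegeneracy).** The Hessian of $D$ is negative definite at every point of $\mathcal A=\{D=1\}$. In particular, $\mathcal A$ is finite.

### 2.2 The particle system

We use the continuous-time diffusion bound with a fixed last step (Kingma et al., 2021), indexed by signal-to-noise ratio (Montanari, 2023). A denoiser $\theta$ is any bounded measurable map $[0,1/\beta]\times\mathbb R^d\to\mathbb R^d$. Its prior $p_\theta$ is the law of $z$ in
$$dY_s=\theta(s,Y_s)\,ds+dB_s,\qquad Y_0=0,\qquad z\sim\mathcal N(\beta Y_{1/\beta},\beta I).$$
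The diffusion loss is
$$\mathcal L_D(\theta,z)=\frac12\int_0^{1/\beta}\mathbb E|z-\theta(s,sz+B_s)|^2\,ds+H(\varphi_\beta).\tag{1}$$
The tilted prior of IPLD is $e^{-\mathcal L_D(\theta,\cdot)}\le p_\theta$.

Let $\hat\theta_t$ minimize $\hat q_t(\mathcal L_D(\theta,\cdot))$. The continuous-time particle update of IPLD is then
$$dZ_i=\nabla_z\big[\log p_i(Z_i)-\mathcal L_D(\hat\theta_t,Z_i)\big]dt+\sqrt2\,dW_i,\qquad i=1,\dots,n.\tag{2}$$
Exact minimization over the parameters is the "marginal" variant of particle gradient descent (Kuntz et al., 2023). For nonnegative functions $l=(l_1,\dots,l_M)$, put
$$\mathcal Z(l)=\int e^{-nH(\hat q*\varphi_\beta)}\prod_i l_i(z_i)\,dz_{1:n},\qquad \mathcal Z=\mathcal Z(L).$$

**Proposition 2.1.** *The fitted prior is $\hat p:=p_{\hat\theta}=\hat q*\varphi_{2\beta}$. From any starting point, the law of (2) converges in total variation to*
$$\Pi(z_{1:n})=\mathcal Z^{-1}e^{-nH(\hat q*\varphi_\beta)}\prod_iL_i(z_i).$$

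We study the error that remains after arbitrarily long training:
$$\mathcal E(n,\beta)=\mathbb E_\Pi[\ell_\star-\ell(\hat p)].$$

## 3 INTERACTING PARTICLES AS A BOSE GAS

### 3.1 The comparison

**Theorem 3.1.** *For all $z_1,\dots,z_n\in\mathbb R^d$,*
$$e^{-nH(\hat q*\varphi_\beta)}\le\frac1{n!}\operatorname{per}\big[\varphi_{2\beta}(z_i-z_j)\big]_{i,j\le n}.\tag{3}$$
*Consequently, whenever $\zeta=\langle l_m\rangle\le1$,*
$$\log\mathcal Z(l)\le(4\pi\beta)^{-d/2}\int\operatorname{Li}_{1+d/2}(\zeta(z))\,dz .$$

*Proof (Sketch).* Rescale the matrix to be doubly stochastic. Two applications of Jensen's inequality bound the scaling factors by the entropy, and the van der Waerden inequality bounds the remaining permanent. See Appendix B.1. ∎

The right side of (3) is the unnormalized position density of $n$ free bosons with thermal wavelength $\sqrt{4\pi\beta}$. The function $-\log D$ plays the role of the trap. The bound on $\log\mathcal Z$ does not grow with $n$.

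### 3.2 Error bounds

Let $\mu_m=p_m/\int p_m$ be the posterior under a flat prior.

**Proposition 3.2.** *Under $\Pi$, the conditional density of $Z_i$ given all other particles is at least $\mu_i/(1+C\lambda)$.*

For small $\lambda$, each particle therefore behaves as though there were no prior.

**Theorem 3.3.** *For all $M,N\ge1$ and $0<\beta\le1$,*
$$\frac{c}{1+n\beta^{d/2}}\le\mathcal E(n,\beta)\le C\Big(\sqrt\beta+\frac1{1+n\beta^{d/2}}\Big).$$
*Under A2, also $\mathcal E(n,\beta)\ge c'\sqrt\beta$, where $c'>0$ may depend on the data. Thus, for fixed data satisfying A2,*
$$\mathcal E(n,\beta)\asymp\sqrt\beta+\frac1{1+n\beta^{d/2}},\qquad\inf_\beta\mathcal E(n,\beta)\asymp n^{-1/(d+1)}.$$

*Proof (Sketch).* The Bose gas is a mixture of independent samples from random priors. Priors with poor likelihood have exponentially small weight in this mixture, and (3) transfers that fact to $\Pi$. The first lower bound follows from Proposition 3.2, and the second from the uncertainty principle in the trap. See Appendix B.3. ∎

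The curse of dimensionality here comes from the feedback between the prior and the particles. If the particles were drawn independently from the optimal posteriors $L_m\pi_\star$, the same memorizing denoiser would have error $O(\beta+1/n)$.

### 3.3 The critical regime

Appendix B.4 constructs a *pressure* $P:[0,\infty)\to[0,\infty]$ that depends only on $d$. It is infinite above $1$, the function $y\mapsto P(e^y)$ is convex, and
$$e^{-1}(2\pi e)^{-d/2}\zeta\le P(\zeta)\le(4\pi)^{-d/2}\operatorname{Li}_{1+d/2}(\zeta),\qquad0\le\zeta\le1.\tag{4}$$
Let $\rho(\zeta)=\zeta P'(\zeta)$, using the left derivative. For $u\in(0,\infty)^M$, define
$$D_u=\langle L_m/u_m\rangle,\qquad\Psi(u)=\langle\log u_m\rangle+\frac1\lambda\int P(D_u(z))\,dz .$$
Minimizing $\langle\log u_m\rangle$ subject to $D_u\le1$ is the classical dual of maximum likelihood. A finite particle number adds the pressure term.

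**Theorem 3.4.** *Fix the data and suppose that $g$ is real analytic. Let $N\to\infty$ and $\beta\to0$ with $n\beta^{d/2}\to\lambda\in(0,\infty)$.*

*(a) $\Psi$ has a minimizer $u$, and $n^{-1}\log\mathcal Z\to\Psi(u)$.*

*(b) The laws of $(\hat q^1,\dots,\hat q^M)$ under $\Pi$ are tight. Every limit point almost surely satisfies*
$$q^m=\frac{L_m}{u_mD_u}\,\bar q,\qquad\bar q=\frac1\lambda\rho(D_u(z))\,dz+\nu,$$
*where $\nu\ge0$ is carried by the Lebesgue-null set $\{D_u=1\}$. Its mass $\kappa(\lambda)=1-\lambda^{-1}\int\rho(D_u)$ is deterministic.*

*(c) For all sufficiently small $\lambda$, $\kappa(\lambda)=0$. If $d\ge2$ and A2 holds, then for all sufficiently large $\lambda$, $\nu$ is finitely supported and $1-\kappa(\lambda)\asymp1/\lambda$.*

*Proof (Sketch).* Divide the latent space into cells a large multiple of $\sqrt\beta$ wide. Interactions between cells are negligible per particle, which gives (a). Perturbing $L$ gives (b). Since $P(1)<\infty$, the integral of $\rho(D_u)$ stays bounded when $d\ge2$, which gives (c). See Appendix B.5. ∎

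This is the saturation mechanism of Bose–Einstein condensation. A diffuse phase absorbs on the order of $\beta^{-d/2}$ particles. Only the surplus settles on points, and these points approach $\mathcal A$ as $\lambda\to\infty$.

**Remark 3.5 (Finitely many steps).** Replace the integral in (1) by its left Riemann sum on a grid $0=s_0<\dots<s_K=1/\beta$, with $s_{k+1}=(1+\epsilon)s_k$ for $k\ge1$. Theorem 3.4 is unchanged if $s_1\to0$ and $\epsilon\log n\to0$ (Appendix B.7). Any $K\gg\log^2n$ permits this.

### 3.4 Training the decoder

Theorem 3.3 suggests choosing $\beta\asymp n^{-2/(d+1)}$. A trainable decoder can undo that choice by rescaling its input. Let $g_\phi(z)=g(e^\phi z)$, with stationary law $\Pi_\phi$. We model a slowly trained decoder by averaging its IPLD update:
$$\dot\phi=\mathbb E_{\Pi_\phi}\Big[\frac1n\sum_i\partial_\phi\log p_i(e^\phi Z_i)\Big],\qquad\phi_0=0.\tag{5}$$

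**Proposition 3.6.** *For every $n$ and $\beta$, the solution of (5) tends to $-\infty$. The law of the decoder inputs $(e^{\phi_t}Z_i)_{i\le n}$ converges in total variation to $\bigotimes_i\mu_i$. The log-likelihood error has lower limit at least $c>0$, uniformly in $n$.*

## 4 RELATED WORK

**Interacting Particle Algorithms.** Kuntz et al. (2023, Appendix G) identified the stationary law of marginal particle gradient descent and noted its finite-particle bias. Proposition 2.1 specializes their observation. Caprio et al. (2025) and Wang et al. (2026) prove $N^{-1/2}$ parameter errors, corresponding to $1/N$ errors in the objective, for strongly log-concave models. Chen et al. (2022) and Wang (2025) obtain uniform-in-time estimates beyond displacement convexity for a fixed regular interaction. Here the interaction range shrinks to zero, and Theorem 3.3 determines the joint dependence on range and particle number. The regime $\lambda\to\infty$ resembles the moderate interactions of Oelschläger (1985).

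**Nonparametric Priors and Memorization.** At the fitted denoiser, the tilted prior is $\exp(\varphi_\beta*\log(\hat q*\varphi_\beta))$. This is the nonlinear smoothing of Eggermont and LaRiccia (1995), applied to $\hat q*\varphi_\beta$. Crucinio et al. (2023) prove Monte Carlo rates for a particle version of smoothed EM, with a fixed kernel and finitely many iterations. Fan et al. (2023) analyze a joint flow of a nonparametric prior and its posterior. Biroli et al. (2024) describe memorization as a glassy condensation for a fixed sample. Our sample instead moves in response to the fitted model.

**Permanents and Bose Gases.** Combining matrix scaling with the van der Waerden inequality follows Linial et al. (2000). The cycle expansion goes back to Feynman (1953), and the Gaussian field representation to Macchi (1975). Han and Niles-Weed (2024) combine Wick's formula with the AM–GM inequality to bound permanents, as we do. The pressure is constructed by the classical superadditivity method (Ruelle, 1969). The condition $d\ge2$ is the one known for ideal bosons in harmonic traps (Bagnato and Kleppner, 1991). We know of no earlier statement of (3) or of the transition in Theorem 3.4.

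## 5 AN EXAMPLE

Take $M=1$, $g(z)=z$ and $d\ge2$. Then $D(z)=e^{-|z-x^1|^2/2\sigma^2}$, and the minimizer $u$ is a scalar with $u\ge1$. Put $\lambda_c=\int\rho(D)$.

If $\lambda>\lambda_c$, the diffuse mass is at most $\lambda_c/\lambda<1$. Hence $\nu\ne0$, which forces $u=1$. If $\lambda<\lambda_c$, then $u=1$ would give diffuse mass above one. Hence $u>1$ and $\nu=0$. At $\lambda=\lambda_c$, either case gives $\nu=0$. Therefore
$$\kappa(\lambda)=(1-\lambda_c/\lambda)_+,$$
which is Einstein's formula for the condensate fraction.

Polar coordinates give $\lambda_c=2\pi\sigma^2P(1)$ for $d=2$. For $d>2$, integration by parts gives
$$\lambda_c=\frac{(2\pi\sigma^2)^{d/2}}{\Gamma(d/2-1)}\int_0^\infty P(e^{-y})\,y^{d/2-2}\,dy .$$
By (4), the critical particle number $N_c=\lambda_c\beta^{-d/2}$ satisfies
$$\frac1e\Big(\frac{\sigma^2}{e\beta}\Big)^{d/2}\le N_c\le\operatorname{Li}_d(1)\Big(\frac{\sigma^2}{2\beta}\Big)^{d/2}.$$
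For $\sigma=1$ and $\beta=10^{-4}$, this lies between 1,350 and 8,230 when $d=2$. It exceeds $10^{13}$ when $d=8$.

## 6 DISCUSSION

With an exactly fitted denoiser, reducing the tilt increases the particle error, and the two balance at the rate $n^{-1/(d+1)}$. A faster guarantee for IPLD must use something beyond accurate denoising, such as limited network capacity or a limited learning rate.

Our results concern the stationary law and give no mixing times. They use the unweighted loss with a fixed last step, and train only one decoder parameter. They therefore do not describe the experiments of Wang et al. (2026), which use finite networks and a reweighted loss. The effect of a finite denoiser learning rate remains open, as does condensation when $d=1$.

---

# Supplementary Material

## A Derivations

### A.1 Proof of Proposition 2.1

Put $\Lambda(s,y)=\int e^{y\cdot z-s|z|^2/2}\hat q(dz)$. The minimizing denoiser is the posterior mean $\hat\theta=\nabla_y\log\Lambda$.

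For $z\sim\hat q$, the path $Y_s=sz+B_s$ has density $\Lambda(1/\beta,Y_{1/\beta})$ with respect to Wiener measure. Since $\Lambda$ solves the backward heat equation, Itô's formula and Girsanov's theorem give the same density for the generative SDE. Hence $\beta Y_{1/\beta}\sim\hat q*\varphi_\beta$ and $\hat p=\hat q*\varphi_{2\beta}$.

The first term of (1) is the relative entropy of the path $sz+B_s$ from the generative path. At $\hat\theta$, their density ratio depends only on the endpoint. That term thus equals $\mathrm{KL}(\varphi_\beta(\cdot-z)\|\hat q*\varphi_\beta)$, so
$$\mathcal L_D(\hat\theta,\cdot)=-\varphi_\beta*\log(\hat q*\varphi_\beta).$$
Differentiation gives $\nabla_{z_i}[nH(\hat q*\varphi_\beta)]=\nabla_z\mathcal L_D(\hat\theta,z_i)$. Thus (2) is the Langevin diffusion of $\Pi$, which is integrable because $H(\hat q*\varphi_\beta)\ge H(\varphi_\beta)$.

The drift is $C^1$. It has linear growth by A1 and because $\hat\theta$ takes values in the convex hull of the particles. A Langevin diffusion with such a drift converges in total variation from every starting point (Roberts and Tweedie, 1996, Theorem 2.1). ∎

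### A.2 Elementary estimates

Since $|x^k-g|^2\le2|x^m-g|^2+8R^2$, we have $p_k\ge cp_m^2$ for all $k,m$. Since $\ell_\star\ge\ell(\delta_0)\ge-C$, some $\pi_\star(p_m)$ is at least $c$. Jensen's inequality then gives $c\le\pi_\star(p_k)\le C$ for every $k$. With A1, this yields
$$ce^{-C|z|^2}\le L_m\le Ce^{-c|z|^2},\quad L_m\le C\sqrt D,\quad\|\nabla^2L_m\|\le C,\quad\|\nabla^2\log L_m\|\le C(1+|z|).\tag{6}$$

For a configuration $\omega=(z_1,\dots,z_k)$, define
$$\Phi=\sum_i\varphi_\beta(\cdot-z_i),\qquad U(\omega)=\int\Phi\log\Phi,\qquad U(\emptyset)=0.$$
Then $e^{-nH(\hat q*\varphi_\beta)}=n^{-n}e^U$. Superadditivity of $a\mapsto a\log a$ gives
$$U(\omega\cup\omega')\ge U(\omega)+U(\omega'),\qquad e^{U(\omega)}\ge(2\pi e\beta)^{-kd/2}.\tag{7}$$

**Lemma A.1.** $\mathcal Z\ge\max\{(c/\lambda)^n,\ e^{-Cn\sqrt\beta}\}$.

*Proof.* The first bound follows from (6) and (7).

For the second, put $\pi^m=L_m\pi_\star$ and $q^m=\pi^m*\varphi_{\sqrt\beta}$. Then $\bar q=\langle q^m\rangle=\pi_\star*\varphi_{\sqrt\beta}$. Jensen's inequality under $\bigotimes_iq^{m(i)}$ and concavity of $H$ give
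$$\frac1n\log\mathcal Z\ge\big\langle q^m(\log L_m)-\mathrm{KL}(q^m\|\bar q)\big\rangle-\big[H(\bar q*\varphi_\beta)-H(\bar q)\big].$$
By (6), $\pi_\star$ is supported in a ball of radius $C$. Data processing and Taylor's theorem therefore give
$$\mathrm{KL}(q^m\|\bar q)\le\pi^m(\log L_m)\le q^m(\log L_m)+C\sqrt\beta.$$
The mutual information $H(\pi_\star*\varphi_t)-H(\varphi_t)$ is nonincreasing in $t$. The entropy difference is thus at most $\frac d2\log(1+\sqrt\beta)$. ∎

## B Proofs of Theoretical Results

### B.1 Proof of Theorem 3.1

Write $e_i=\varphi_\beta(\cdot-z_i)$ and $A_{ij}=\int e_ie_j=\varphi_{2\beta}(z_i-z_j)$. Since $A$ has positive entries, there are $a_i,b_j>0$ making $(a_iA_{ij}b_j)$ doubly stochastic (Sinkhorn, 1964). Applying Jensen's inequality twice,
$$-\log a_i=\log\int e_i\sum_jb_je_j\ge\int e_i\log\sum_jb_je_j\ge\int e_i\Big(\log\Phi+\sum_j\frac{e_j}\Phi\log b_j\Big).$$
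Summing over $i$ gives $\prod_i(a_ib_i)^{-1}\ge e^U$.

Every doubly stochastic $n\times n$ matrix has permanent at least $n!/n^n$ (Egorychev, 1981; Falikman, 1981). Hence $\operatorname{per}A\ge n!\,n^{-n}e^U$, which is (3).

Next let $\psi$ be a continuous, centered, circular complex Gaussian field with covariance $\varphi_{2\beta}(z-z')$. Wick's formula states that $\operatorname{per}A=\mathbb E\prod_i|\psi(z_i)|^2$. For a function $\zeta\ge0$, define
$$h_k(\zeta)=\frac1{k!}\int\operatorname{per}[\varphi_{2\beta}(z_i-z_j)]\prod_{i\le k}\zeta(z_i)\,dz=\frac1{k!}\,\mathbb E\Big(\int\zeta|\psi|^2\Big)^k .$$
By (3) and the AM–GM inequality,
$$\mathcal Z(l)\le\frac1{n!}\,\mathbb E\prod_i\int l_i|\psi|^2\le h_n(\langle l_m\rangle).\tag{8}$$
Decomposing permutations into cycles gives
$$\sum_{k\ge0}h_k(\zeta)=\exp\sum_{j\ge1}\frac{\tau_j}j,\qquad\tau_j=\int\prod_{i=1}^j\zeta(z_i)\varphi_{2\beta}(z_i-z_{i+1})\,dz\le(4\pi\beta j)^{-d/2}\int\zeta^j,\tag{9}$$
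where $z_{j+1}=z_1$. The last bound uses $\prod_i\zeta(z_i)\le j^{-1}\sum_i\zeta(z_i)^j$. Together, (8) and (9) prove the second assertion. ∎

### B.2 Proof of Proposition 3.2

Let $a=\varphi_\beta(\cdot-z)$ and $b=\sum_{j\ne i}\varphi_\beta(\cdot-z_j)$. The conditional density is $\mu_ie^{\Delta}/\mu_i(e^\Delta)$, where
$$\Delta(z)=\int a\log(1+b/a)+\int b\log(1+a/b)\ge0.$$
Put $S(z)=\sum_{j\ne i}e^{-|z-z_j|^2/8\beta}$. The inequality $\log(1+x)\le\sqrt x$ gives $\Delta\le2\int\sqrt{ab}\le2S$.

The second integral in $\Delta$ is also at most $1$. By Jensen's inequality, the first is at most
$$H(a)+\log\int a(a+b)\le\tfrac d2\log(e/2)+\log(1+S).$$
Hence $e^\Delta\le\min\{e^{2S},C(1+S)\}\le1+CS$. Since $\mu_i\le C$ and $\int S\le(8\pi)^{d/2}\lambda$, we obtain $\mu_i(e^\Delta)\le1+C\lambda$. ∎

### B.3 Proof of Theorem 3.3

With $w_m=\hat p(L_m)$,
$$\ell_\star-\ell(\hat p)=\hat p(1-D)+\langle w_m-1-\log w_m\rangle.\tag{10}$$
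Both terms are nonnegative. By (6), $|w_m-\hat q(L_m)|\le C\beta$.

**Upper bound.** Put $\alpha=n^{-1}\log(h_n(\sqrt D)/\mathcal Z)$ and $t=\min(1,\lambda)$. By (9),
$$h_n(\sqrt D)=t^{-n}h_n(t\sqrt D)\le t^{-n}e^{Cnt/\lambda}.$$
Lemma A.1 then gives
$$\alpha\le C\big(\sqrt\beta+(1+\lambda)^{-1}\big).\tag{11}$$

*Step 1: the mass away from $\mathcal A$.* Let $f_m=L_m/\sqrt D$, so that $f_m\le C$ and $\langle f_m\rangle=\sqrt D$. Let $X=\hat q(-\log D)$. By (8),
$$\mathbb E_\Pi e^{nX/2}=\mathcal Z(f)/\mathcal Z\le e^{n\alpha}.\tag{12}$$
Thus $\mathbb E_\Pi X\le2\alpha$. We also have $\hat q(1-D)\le\min(1,X)$ and, by (6), $\hat q(|z|^2)\le C(1+X)$.

*Step 2: the fitted likelihoods.* Put $V=\langle(\hat q(f_m)-1)^2\rangle$. Given $\psi$, define
$$W=\int\sqrt D|\psi|^2,\qquad\pi_\psi=\sqrt D|\psi|^2/W,\qquad v_m=\pi_\psi(f_m),\qquad\Gamma=-\langle\log v_m\rangle.$$
Let $\mathbb E^\psi$ denote expectation over independent $Z_i\sim f_i\pi_\psi/v_i$. By (3) and Wick's formula,
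$$\mathbb E_\Pi e^{cnV}\le\frac1{n!\,\mathcal Z}\,\mathbb E\big[W^ne^{-n\Gamma}\,\mathbb E^\psi e^{cnV}\big].\tag{13}$$
Since $v_m\le C$ and $\langle v_m\rangle=\pi_\psi(\sqrt D)\le1$,
$$\Gamma\ge\langle v_m-1-\log v_m\rangle\ge c\langle(v_m-1)^2\rangle.$$

Let $\pi'=\mathbb E^\psi\hat q=\langle f_m/v_m\rangle\pi_\psi$. Comparing both measures with $\sqrt D\pi_\psi$ gives
$$\|\pi'-\pi_\psi\|_1\le\langle|1-v_m|\rangle+1-\langle v_m\rangle\le C\sqrt\Gamma.$$
Therefore $V\le2\langle\xi_m^2\rangle+C\Gamma$, where $\xi_m=\hat q(f_m)-\pi'(f_m)$.

Each $\xi_m$ is an average of $n$ independent, centered, bounded variables. For small $c$, the inequalities of Jensen and Hoeffding give
$$\mathbb E^\psi e^{2cn\langle\xi_m^2\rangle}\le\langle\mathbb E^\psi e^{2cn\xi_m^2}\rangle\le2.$$
Decreasing $c$ gives $\mathbb E^\psi e^{cnV}\le2e^{n\Gamma}$. The right side of (13) is then at most $2e^{n\alpha}$, so $\mathbb E_\Pi V\le C(\alpha+1/n)$.

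*Step 3: conclusion.* Since $0\le f_m-L_m\le C(1-D)$,
$$\langle(w_m-1)^2\rangle\le C(V+X+\beta).$$
Jensen's inequality and (6) give $-\log w_m\le C(1+X)$. Treating the cases $w_m\ge1/2$ and $w_m<1/2$ separately, we obtain
$$w_m-1-\log w_m\le C(w_m-1)^2+CX.$$
By (10), $\mathcal E\le C(\alpha+\beta+1/n)$. Now use (11) and $1/n\le2/(1+\lambda)$.

**First lower bound.** By (6), $1-D\ge1/2$ outside a fixed ball. Every $\mu_m*\varphi_{2\beta}$ gives mass at least $c$ to the complement of this ball. Proposition 3.2 and (10) give $\mathcal E\ge c/(1+\lambda)$.

**Second lower bound.** Constants may now depend on the data, but not on the parameter $t\ge1$ below. Let $\zeta=De^{-t(1-D)}$. By A2,
$$1-\zeta(z)\ge c\min\{1,\ t\operatorname{dist}(z,\mathcal A)^2\}.$$
Let $T$ be the positive trace-class operator with kernel $\sqrt{\zeta(z)}\,\varphi_{2\beta}(z-z')\sqrt{\zeta(z')}$. Then $\tau_j=\operatorname{tr}T^j$, and $\|T\|$ is the supremum of $\int\zeta F^2$ over $F=\varphi_\beta*F_0$ with $\|F_0\|_2=1$. By Plancherel's theorem, each such $F$ satisfies
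$$\int F^2+\beta\int|\nabla F|^2\le1.$$

Set $r=(\beta/t)^{1/4}$. Take $\beta$ small enough that $t\beta\le1$ and the balls of radius $2r$ around the points of $\mathcal A$ are disjoint. On each ball, the Poincaré inequality gives
$$\int_{B_r}F^2\le C\int_{B_{2r}\setminus B_r}F^2+Cr^2\int_{B_{2r}}|\nabla F|^2.$$
Outside the inner balls, $1-\zeta\ge c\sqrt{t\beta}$. Hence
$$\int\zeta F^2\le\int F^2\le\frac C{\sqrt{t\beta}}\int\big[(1-\zeta)F^2+\beta|\nabla F|^2\big]\le\frac C{\sqrt{t\beta}}\Big(1-\int\zeta F^2\Big).$$
It follows that $\|T\|\le e^{-2\gamma}$, with $\gamma=c\sqrt{t\beta}\le1$.

Since $\tau_j\le\|T\|^{\lfloor j/2\rfloor}\tau_{\lceil j/2\rceil}$, we get $e^{\gamma j}\tau_j\le C(\beta j)^{-d/2}$. The cycle formula (9), applied to $e^\gamma\zeta$, now gives $h_n(\zeta)\le e^{-n\gamma+Cn/\lambda}$. By (8), $\mathbb E_\Pi e^{-tn\hat q(1-D)}\le h_n(\zeta)/\mathcal Z$. Jensen's inequality and Lemma A.1 yield
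$$t\,\mathbb E_\Pi\hat q(1-D)\ge c\sqrt{t\beta}-C\sqrt\beta-C/\lambda .$$

Fix $t$ large. By (10), $\mathcal E\ge c\sqrt\beta-C/\lambda$ for all $\beta$ below some $\beta_0>0$. If $\lambda\ge1$, the first lower bound gives $1/\lambda\le C\mathcal E$, and so $\mathcal E\ge c'\sqrt\beta$. If $\lambda<1$, it gives $\mathcal E\ge c$ directly. If $\beta\ge\beta_0$, then $\varphi_{2\beta}*(1-D)\ge c$ everywhere, and again $\mathcal E\ge c$.

Finally, the two terms of the error balance at $\beta=n^{-2/(d+1)}$. ∎

### B.4 The pressure

For a function $\zeta\ge0$, define
$$\Xi(\zeta)=\sum_{k\ge0}\frac{e^{-k}}{k!}\int e^{U(z_{1:k})}\prod_i\zeta(z_i)\,dz .$$
If $Q$ is a cube of side $r\sqrt\beta$ and $\zeta$ is constant, then $\Xi(\zeta1_Q)=\sum_ka_k(r)\zeta^k$. By scaling, $a_k(r)$ does not depend on $\beta$. Set
$$P_{r,J}(\zeta)=r^{-d}\log\sum_{k\le J}a_k(r)\zeta^k,\qquad P=\sup_{j\ge0}P_{2^j,\infty},\qquad P_j=P_{2^j,4^{jd}}.$$
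Splitting a cube into $2^d$ subcubes and using (7) gives $P_{2r,2^dJ}\ge P_{r,J}$. Thus $P_j\uparrow P$. In particular, $y\mapsto P(e^y)$ is convex, nondecreasing and lower semicontinuous.

The lower bound in (4) follows from (7). For the upper bound, (3) and $k^ke^{-k}\le k!$ give $\Xi\le\sum_kh_k$, and (9) applies. Consequently, $P$ is continuous on $[0,1]$ and $\rho$ is nondecreasing.

By convexity, $\rho(\zeta)\log b\ge P(\zeta)-P(\zeta/b)$ for $b>1$, and $\rho(\zeta)\log2\le P(2\zeta)$. Taking $b$ large and using (4), we get
$$\rho(\zeta)\ge c\zeta\ \ (\zeta\le1),\qquad\rho(\zeta)\le C\zeta\ \ (\zeta\le\tfrac12),\qquad\int_0^\infty\rho(e^{-y})\,dy=P(1)<\infty.\tag{14}$$

Let $\chi=1_{[0,r]^d}*\varphi_1$ and $\eta_r=-r^{-d}\int\chi\log\chi$. The product form of $\chi$ gives $\eta_r=O(1/r)$. Jensen's inequality for $k$ uniform points in the cube, together with concavity of $H$, gives
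$$a_k(r)\ge\frac{k^ke^{-k}}{k!}\,e^{-k\eta_r}.$$
Hence $P(\zeta)=\infty$ for $\zeta>1$.

### B.5 Proof of Theorem 3.4

Here constants may depend on the data.

**Lemma B.1.** *Let $l_m=L_me^{f_m}$, with each $f_m$ bounded and continuous. Define $D^f_u$ and $\Psi^f$ using $l$ in place of $L$. Then $\Psi^f$ attains its minimum, and $n^{-1}\log\mathcal Z(l)\to\min\Psi^f$.*

*Proof.* For $k\in\mathbb N_0^M$, define
$$G(k)=\frac{e^{-|k|}}{\prod_mk_m!}\int e^U\prod_il_i(z_i)\,dz,$$
where $k_m$ particles carry label $m$ and $|k|=\sum_mk_m$. Stirling's formula and the multinomial theorem give
$$G(N,\dots,N)=M^ne^{o(n)}\mathcal Z(l),\qquad\sum_kG(k)\prod_m(Mu_m)^{-k_m}=\Xi(D_u^f).\tag{15}$$

*Upper bound.* Tile $\mathbb R^d$ by cubes $Q$ of side $r\sqrt\beta$, with $r=2^j$, and shift the tiling uniformly at random. Let $\omega_Q$ and $\Phi_Q$ be the parts of $\omega$ and $\Phi$ belonging to particles in $Q$. The functions $\chi_Q=1_Q*\varphi_\beta$ sum to one. Nonnegativity of relative entropy gives
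$$U(\omega)-\sum_QU(\omega_Q)=\int\sum_Q\Phi_Q\log\frac\Phi{\Phi_Q}\le-\int\sum_Q\Phi_Q\log\chi_Q .$$
Each particle is uniformly placed within its cube. The right side therefore has mean $k\eta_r$ for a configuration of $k$ particles.

Take $u$ with $\Psi^f(u)<\infty$, so that $D_u^f\le1$. Jensen's inequality over the shift gives
$$\Xi(e^{-\eta_r}D_u^f)\le\mathbb E\prod_Q\Xi(1_QD_u^f)\le\exp\Big(\beta^{-d/2}\int P\Big(\sup_{|y-z|\le r\sqrt{d\beta}}D_u^f(y)\Big)dz\Big).$$
Keep only the term $k=(N,\dots,N)$ on the left, as in (15). Dominated convergence gives $\limsup n^{-1}\log\mathcal Z(l)\le\Psi^f(u)+\eta_r$. Now let $r\to\infty$.

*Lower bound.* Fix a large $j$. For $0\le\epsilon\le1/2$, put
$$\Psi_{j,\epsilon}(u)=(1-\epsilon)\langle\log u_m\rangle+\frac1\lambda\int_{[-j,j]^d}P_j(D_u^f).$$
We have $P_j\ge0$ and $P_j(\zeta)\ge2^{jd}\log\zeta-C_j$. The integral term is therefore at least $2(\max_m\log(1/u_m))_+-C_j'$. Thus $\Psi_{j,\epsilon}$ is coercive in $\log u$, uniformly in $\epsilon$. Fix $\epsilon>0$ and a minimizer $u$. It satisfies
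$$\frac1\lambda\int_{[-j,j]^d}P_j'(D_u^f)\frac{l_m}{u_m}=1-\epsilon\qquad\text{for all }m.\tag{16}$$

Take the cubes of a grid of side $2^j\sqrt\beta$ that lie in $[-j,j]^d$. Independently in each cube, draw $k\le4^{jd}$ labeled particles with weight
$$\frac{e^{-k}}{k!}\,e^U\prod_i\frac{l_i(z_i)}{Mu_i}.$$
The functions $l_m$ are positive and uniformly continuous on the box. The product of the normalizing constants is therefore
$$\exp\Big(\frac n\lambda\int_{[-j,j]^d}P_j(D_u^f)+o(n)\Big).$$
For the same reason, (16) shows that the total count of each label has mean $(1-\epsilon)N+o(n)$. Its variance is $O(n)$.

By Chebyshev's inequality, some count vector $k$ with $k_m=(1-\epsilon)N+o(n)$ has probability at least $cn^{-M}$. By (7), this vector satisfies
$$G(k)\prod_m(Mu_m)^{-k_m}\ge\exp\Big(\frac n\lambda\int_{[-j,j]^d}P_j(D_u^f)-o(n)\Big).$$

We now add the missing particles. By (7), raising any $k_m<N$ by one multiplies $G$ by at least $e^{-1}(2\pi e\beta)^{-d/2}N^{-1}\int l_m$. This is bounded below by a positive constant independent of $n$ and $\epsilon$. Hence (15) gives
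$$\liminf n^{-1}\log\mathcal Z(l)\ge\min\Psi_{j,\epsilon}-O(\epsilon).$$
Let $\epsilon\to0$. As $j\to\infty$, the continuous functions $\Psi_{j,0}$ increase to $\Psi^f$ and have compact sublevel sets. Thus $\Psi^f$ attains its minimum, and $\min\Psi_{j,0}\uparrow\min\Psi^f$. ∎

**Part (a)** is the case $f=0$.

**Part (b).** Step 1 of Appendix B.3 gives $\mathbb E_\Pi\hat q(|z|^2)\le C$, which proves tightness. Let $u$ minimize $\Psi$. By Lemma B.1,
$$\lim\frac1n\log\mathbb E_\Pi e^{n\langle\hat q^m(f_m)\rangle}\le\Psi^f(u)-\Psi(u).$$
By Markov's inequality, every limit point almost surely satisfies
$$\langle q^m(f_m)\rangle\le\frac1\lambda\int\big[P(D_u^f)-P(D_u)\big].\tag{17}$$
We apply this along countable dense families of test functions and a sequence $t\downarrow0$. Write $\bar q=\langle q^m\rangle$.

First take $f_m=\pm tb$, where $b$ is continuous with compact support in $\{D_u<1\}$. The function $P$ is differentiable on $(0,1)$ outside a countable set. The level sets of $D_u$ are null because it is analytic and nonconstant. Dividing (17) by $t$ thus gives $\bar q(b)=\lambda^{-1}\int\rho(D_u)b$. This is the stated decomposition of $\bar q$.

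Next put $r_m=L_m/(u_mD_u)$. For bounded continuous $b_1,\dots,b_M$, take
$$f_m=\pm tb_m-\log\langle r_ke^{\pm tb_k}\rangle.$$
Then $D_u^f=D_u$, and (17) gives $\langle q^m(b_m)\rangle=\bar q(\langle r_mb_m\rangle)$. Hence $q^m=r_m\bar q$.

**Part (c).** Constants here do not depend on $\lambda$. If $\nu\ne0$, then $D_u$ attains the value $1$, so some $u_m\le C$. By (14),
$$1\ge\lambda^{-1}\int\rho(D_u)\ge c/\lambda.$$
Thus $\nu=0$ for small $\lambda$.

Now let $\lambda\to\infty$. Comparison with $u=(1,\dots,1)$ gives $\langle\log u_m\rangle\le C/\lambda$. Also, $\langle1/u_m\rangle=\pi_\star(D_u)\le1$. Therefore
$$\langle1/u_m-1+\log u_m\rangle\le C/\lambda,$$
and so $u\to(1,\dots,1)$.

Under A2, $D_u$ is then uniformly strongly concave on fixed small closed balls around the points of $\mathcal A$, and at most $1-c$ elsewhere. Let $\mathcal A_u$ consist of its maximizers on these balls. Since $D_u\le1$ and $D_u$ has Gaussian tails,
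$$D_u(z)\le e^{-c\operatorname{dist}(z,\mathcal A_u)^2}.$$
Thus $\nu$ is supported on $\mathcal A_u$, and
$$c\le\int\rho(D_u)\le C\int_0^\infty\rho(e^{-y})\,y^{d/2-1}\,dy .$$
For $d\ge2$, the last integral is finite by (14). ∎

### B.6 Proof of Proposition 3.6

Substitute $z_i'=e^\phi z_i$ and $\beta'=e^{2\phi}\beta$. The entropy increases by $d\phi$, which cancels the Jacobian. The decoder inputs therefore have law $\Pi$ at noise level $\beta'$. Up to a factor independent of $\phi$, the normalizing constant of $e^{-nH}\prod_ip_i(e^\phi z_i)$ is $\mathcal Z$ at that level.

The right side of (5) is $n^{-1}$ times the logarithmic derivative of this constant. By de Bruijn's identity,
$$\dot\phi=-\beta'\,\mathbb E\,I(\hat q'*\varphi_{\beta'}),$$
where $I$ is Fisher information. Since $0<I(\hat q'*\varphi_{\beta'})\le d/\beta'$, the right side is a continuous function of $\phi$ with values in $[-d,0)$. Hence $\phi_t\to-\infty$, and $\lambda'=n\beta'^{\,d/2}\to0$.

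Successive conditioning in Proposition 3.2 bounds the joint density of the inputs below by $(1+C\lambda')^{-n}\prod_i\mu_i$. This gives convergence in total variation. The error equals $\mathcal E(n,\beta')$, which is at least $c/(1+\lambda')$ by Theorem 3.3. ∎

### B.7 Proof of Remark 3.5

Let $\operatorname{mmse}(s)$ be the optimal denoising error under $\hat q$. It is nonincreasing and at most $\hat q(|z|^2)$. By Appendix A.1 and (7),
$$\frac12\int_0^{1/\beta}\operatorname{mmse}(s)\,ds=H(\hat q*\varphi_\beta)-H(\varphi_\beta)\le\log n.$$
For $k\ge2$, we have $(s_{k+1}-s_k)\operatorname{mmse}(s_k)\le(1+\epsilon)\int_{s_{k-1}}^{s_k}\operatorname{mmse}$. The optimal $K$-step loss therefore exceeds the continuous one by an amount $E$ with
$$0\le E\le\tfrac12s_2\,\hat q(|z|^2)+\epsilon\log n .$$

By the envelope theorem, the $K$-step system is the Langevin diffusion of $\Pi_K\propto e^{-nE}\Pi$. Jensen's inequality and $\mathbb E_\Pi\hat q(|z|^2)\le C$ give $e^{-o(n)}\le\mathbb E_\Pi e^{-nE}\le1$. The normalizing constant thus changes by a factor $e^{o(n)}$, and $\Pi_K\le e^{o(n)}\Pi$. The exponential moment bounds behind (12) and (17) persist, and so does Theorem 3.4. ∎
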